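\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\sX{\mathsf{X}}
\def\sA{\mathsf{A}}
\def\sH{\mathsf{H}}
\def\sW{\mathsf{W}}
\def\hxi{\hat{\xi}}

\title{Limits of Markov-Nash Equilibria\\ in Mean-Field Games with Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the large-population limits of approximate Markov-Nash equilibria in discounted discrete-time games on $\R^d$ with additive noise, compact actions, and bounded continuous drift and cost. An agent that uses a Markov policy has no memory and observes only its own state, so one expects every limit to be a mean-field equilibrium. We prove that this holds in all such games if and only if the noise has a density. For Gaussian noise of size $\sigma_N\to0$ in the $N$-agent game, it holds in all such games if and only if $\sigma_N=N^{-o(1)}$; for deterministic limits, the exact condition is $\liminf N\sigma_N^2>0$. Finally, suppose that the action set is finite, and that the noise and the initial state are nonconstant and take finitely many values. For almost every smooth drift, the state of an agent then encodes its own history and, with a delay of one period, the empirical distribution of all histories. For these drifts and every discount factor, we determine exactly the limits of symmetric approximate Markov-Nash equilibria.
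\end{abstract}

\noindent\textbf{Key words.} Mean-field games, Markov-Nash equilibrium, discounted cost, additive noise.

\smallskip
\noindent\textbf{AMS subject classifications.} 91A15, 91A16, 91A20, 93E20.

\section{Introduction}\label{sec1}

Mean-field games, introduced in \cite{HMC,LL}, describe a large population by a single agent who treats the evolution of the population as given. For discrete-time games with discounted cost, Saldi, Ba\c{s}ar, and Raginsky \cite{SBR} connected this description with the \emph{Markov-Nash equilibria} of the $N$-agent game, in which each agent acts on time and its own current state alone. They proved that a mean-field equilibrium exists under weak continuity and growth conditions. Under further assumptions, including continuity of the equilibrium policy, they showed that this policy is approximately Markov-Nash for large $N$. Their illustration is a model with additive Gaussian noise.

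The converse problem, to identify all limits of $N$-agent equilibria, depends on what the agents observe. When they observe the population, limits of equilibria of nondegenerate diffusion games are weak mean-field equilibria, which may be random \cite{Lac,Dje}. In other models, threats of retaliation can survive in the limit \cite{DGG,CR}. Limiting the dependence of policies on the population is the usual remedy. Doncel et al.\ \cite[Theorem 2]{DGG} prove convergence to mean-field equilibria in finite-state games when policies depend only on time and the agent's own state. Fischer and Silva \cite{FS} treat deterministic games with uncoupled dynamics and distributed strategies, and Iseri and Zhang \cite{IZ} prove convergence of sets of values for policies that are Lipschitz in the empirical distribution. In repeated games with a public signal, the continuity of the signal in total variation is known to rule out retaliation in the limit \cite{Gre,Sab}, and signals with vanishing noise are studied in \cite{LP,FLP}.

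A Markov-Nash equilibrium has no public signal and no memory. However, the state of an agent is itself driven by the empirical distribution. We therefore ask: \emph{which noise hides the population well enough that Markov-Nash equilibria must converge to mean-field equilibria, and what are the limits otherwise?} For the additive noise model with bounded continuous data, we give three answers.
\begin{itemize}
\item[(i)] For a fixed noise law, convergence holds in every model if and only if that law is absolutely continuous. Any singular component allows exact Markov-Nash equilibria, for all $N\ge2$, in which nobody ever takes the action prescribed by the unique mean-field equilibrium (Theorem~\ref{thm1}).
\item[(ii)] For Gaussian noise of size $\sigma_N\to0$, there are two sharp thresholds. Convergence holds in every model if and only if $\sigma_N=N^{-o(1)}$. Deterministic limits are mean-field equilibria in every model if and only if $\liminf N\sigma_N^2>0$ (Theorem~\ref{thm2}).
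\item[(iii)] Let the action set be finite, and let the noise and initial laws have finite supports with at least two points. Then, for almost every smooth drift, Markov policies have perfect recall, and the limits of symmetric approximate equilibria are characterized by two incentive conditions (Theorems~\ref{thm3} and~\ref{thm4}).
\end{itemize}
In particular, discretizing Gaussian noise, however finely, can change the set of limits. We know of no earlier necessary and sufficient condition for the convergence of Markov-Nash equilibria, and of no description of their limits when convergence fails.

Several ideas in the proofs have precedents. Signaling through a state goes back to Witsenhausen \cite{Wit}, and histories are coded into single actions in \cite{BCS}. Theorem~\ref{thm3} is in the spirit of the prevalent embedding theorems of \cite{SYC}. Yardim et al.\ \cite{YGH} use expansive dynamics to amplify sampling fluctuations; in Section~\ref{sec4}, the policies do the amplifying. The incentive conditions adapt two principles of repeated games: detected deviations meet the worst punishment \cite{Abr}, and unobservable randomization requires indifference \cite{FM}.

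Section~\ref{sec2} sets up the game. Sections~\ref{sec3}, \ref{sec4}, and~\ref{sec5} prove (i), (ii), and (iii), respectively. Section~\ref{sec6} gives an example, and Section~\ref{sec7} states what remains open.

\smallskip
\noindent\textbf{Notation.} $\cP(\mathsf E)$ is the set of Borel probability measures on $\mathsf E$, with the weak topology. We write $\mu(g)=\int g\,d\mu$, $\cL(x)$ for the law of $x$, $\|\cdot\|$ for the supremum norm, and $\Phi$ for the standard normal distribution function. Sequence spaces carry the product topology. The symbols $O_P$ and $o_P$ denote orders in probability as $N\to\infty$.

\section{Finite Player Game with Additive Noise}\label{sec2}

Fix $\sX=\R^d$ and a discount factor $\beta\in(0,1)$. A \emph{model} consists of a compact metric action space $\sA$, a bounded continuous drift $f:\sX\times\sA\times\sX\to\sX$, a bounded continuous cost $c:\sX\times\sA\times\cP(\sX)\to[0,\infty)$, and an initial law $\mu_0$. When $\sA$ is finite, we call $f$ \emph{smooth} if it has bounded derivatives of all orders. The states of the $N$ agents evolve according to
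\begin{equation}\label{dyn}
x_i(t+1)=F\big(x_i(t),a_i(t),e_t\big)+w_i(t),\qquad e_t=\frac1N\sum_{j=1}^N\delta_{x_j(t)},
\end{equation}
where $F(x,a,\mu)=\int f(x,a,y)\mu(dy)$ is jointly continuous. The variables $x_i(0)\sim\mu_0$ and $w_i(t)\sim\nu_N$ are independent, and $\nu_N\to\nu$ weakly. Except in the results on vanishing noise, $\nu_N=\nu$.

A \emph{Markov policy} is a sequence of Borel kernels $\pi_t(da|x)$. Agents randomize independently, and Agent~$i$ has the cost $E\sum_{t\ge0}\beta^tc(x_i(t),a_i(t),e_t)$. As in \cite{SBR}, a profile of Markov policies is an \emph{$\varepsilon$-Markov-Nash equilibrium} if no agent can lower its cost by more than $\varepsilon$ by changing to another Markov policy. A profile is \emph{symmetric} if all agents use the same policy. Its outcome is the random flow
\[
\rho^N=(\rho_t^N)_{t\ge0},\qquad \rho^N_t=\frac1N\sum_{i=1}^N\delta_{(x_i(t),a_i(t))}.
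\]
Since $f$ is bounded, the laws of the states are tight, uniformly over $N$ and over all profiles. Hence so are the laws of $\rho^N$.

\begin{definition}
A \emph{Markov-Nash limit} is a weak limit of $\cL(\rho^N)$, along some sequence $N\to\infty$, under $\varepsilon_N$-Markov-Nash equilibria with $\varepsilon_N\to0$. It is \emph{symmetric} if the equilibria can be chosen symmetric, and \emph{deterministic} if it is a point mass.
\end{definition}

Let $p(\,\cdot\,|x,a,\mu)$ be the law of $F(x,a,\mu)+w$ with $w\sim\nu$. Given $\mu=(\mu_t)_{t\ge0}$, call $\theta\in\cP(\sX\times\sA)^\infty$ \emph{feasible for $\mu$} if $\theta_0$ has state marginal $\mu_0$ and $\theta_{t+1}$ has state marginal $\int p(\,\cdot\,|x,a,\mu_t)\theta_t(dx,da)$. By disintegration, these are the state-action laws generated by Markov policies against $\mu$. Put $J_\mu(\theta)=\sum_t\beta^t\int c(x,a,\mu_t)\theta_t(dx,da)$.

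\begin{definition}
A flow $\rho$ with state marginals $\mu$ is an \emph{equilibrium flow} if it is feasible for $\mu$ and minimizes $J_\mu$ among the flows feasible for $\mu$.
\end{definition}

Equilibrium flows are the state-action laws of the mean-field equilibria of \cite{SBR}. The kernel $p$ is always weakly continuous. The approximation theorem of \cite{SBR} also assumes that it is continuous in $\mu$ in total variation, which we do not assume.

\subsection{Stable sequences}

Call a sequence of Markov profiles \emph{stable with limit $\rho$} if $\rho^N$ converges in probability to the deterministic flow $\rho$, and still does so when, for each $N$, one arbitrary agent changes to an arbitrary Markov policy. Our positive results rest on the following observation.

\begin{proposition}\label{stable}
Consider a stable sequence with limit $\rho$. If it consists of $o(1)$-Markov-Nash equilibria, then $\rho$ is an equilibrium flow. For symmetric profiles, the converse also holds.
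\end{proposition}

\begin{proof}
Let $\mu$ be the state marginals of $\rho$, and let $v$ be the infimum of $J_\mu$ over feasible flows. Allow at most one agent to deviate, tag one agent, and let $\theta^N_t$ be the law of the tagged agent's state and action. By tightness, we may assume $\theta^N\to\theta$. The state, the action, and $e_t$ then converge jointly in law to $\theta_t\otimes\delta_{\mu_t}$. Since $F$ and $c$ are continuous, $\theta$ is feasible for $\mu$, and the tagged agent's cost tends to $J_\mu(\theta)$.

If nobody deviates and the tagged agent is chosen uniformly at random, then $\theta=\rho$. Thus $\rho$ is feasible for $\mu$, and the average cost tends to $J_\mu(\rho)$. If the deviator is tagged, we see that every deviation costs at least $v-o(1)$.

This bound is attained asymptotically. The value functions $v_t$ of the control problem with flow $\mu$ are bounded and continuous, by value iteration. So are $q_t(x,a)=c(x,a,\mu_t)+\beta\int v_{t+1}(y)p(dy|x,a,\mu_t)$. Take $\lambda\in\cP(\sA)$ with full support and $\eta>0$, and let $\pi_t(da|x)$ be proportional to $(v_t(x)+\eta-q_t(x,a))^+\lambda(da)$. This policy is weakly continuous in $x$ and costs at most $v+\eta/(1-\beta)$ against $\mu$. If the deviator uses it, then by continuity each $\theta_t$ disintegrates with kernel $\pi_t$, so $\theta$ is the flow generated by $\pi$.

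Hence the cost of the best deviation tends to $v$, uniformly over the agents. Comparing this with the average cost proves both statements.
\end{proof}

\section{Convergence for a Fixed Noise Law}\label{sec3}

\begin{theorem}\label{thm1}
Let $\nu_N=\nu$ for all $N$.
\begin{itemize}
\item[(a)] If $\nu$ is absolutely continuous, then in every model the Markov-Nash limits are exactly the point masses at equilibrium flows.
\item[(b)] Otherwise, there is a model with $\sA=\{0,1\}$ with the following properties. It has a unique equilibrium flow, which uses only action $1$. There is one stationary deterministic policy which, used by all agents, is an exact Markov-Nash equilibrium for every $N\ge2$, and under which almost surely only action $0$ is used. If $\nu$ is supported between two parallel hyperplanes, the drift can be taken smooth.
\end{itemize}
\end{theorem}

The last sentence covers finitely supported noise and degenerate Gaussian noise. We state the next lemma in a form that also serves Section~\ref{sec4}.

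\begin{lemma}\label{couple}
Suppose that $\nu_N=\nu$ is absolutely continuous, or that $\nu_N=\mathcal N(0,\sigma_N^2I)$ with $\sigma_N\to0$ and $\sigma_N=N^{-o(1)}$. Then every sequence of Markov profiles has a stable subsequence.
\end{lemma}

\begin{proof}
Define independent processes $(\bar x_i,\bar a_i)$ that use the given policies and follow \eqref{dyn} with $e_t$ replaced by $\bar\mu_t=\frac1N\sum_j\cL(\bar x_j(t))$. Let $\bar e_t$ be their empirical state distribution, and put $\bar\rho^N_t=\frac1N\sum_j\cL(\bar x_j(t),\bar a_j(t))$.

Couple this system with the game in which at most one agent deviates. Use the same initial states. As long as the two paths of a nondeviating agent agree, use the same action and couple the next states maximally, independently across agents. Let $D_t$ consist of the deviator and the agents whose paths have separated by time $t$. Put $u_t=E|D_t|/N$, so that $u_0\le1/N$. For $i\notin D_t$, the two drifts differ by at most
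\[
\Delta_i=2\|f\|\,|D_t|/N+\big|F(\bar x_i(t),\bar a_i(t),\bar e_t)-F(\bar x_i(t),\bar a_i(t),\bar\mu_t)\big|.
\]
The last difference is an average of $N$ terms. Given $(\bar x_i(t),\bar a_i(t))$, those with index $j\ne i$ are independent and centered. Hence $E\Delta_i\le3\|f\|(u_t+N^{-1/2})$. Let $\omega_N(r)$ be the largest total variation distance between $\nu_N$ and its translate by a vector of length at most $r$. Then
\[
u_{t+1}\le u_t+\frac1N\sum_iE\,\omega_N(\Delta_i).
\]
In the first case, $\omega_N=\omega$ and $\omega(r)\to0$ as $r\to0$, because translation is continuous in $L^1$. Since $E\omega(\Delta_i)\le\omega(r)+E\Delta_i/r$, induction gives $u_t\to0$. In the second case, $\omega_N(r)\le r/\sigma_N$, so $u_t\le2N^{-1/2}(1+3\|f\|/\sigma_N)^t\to0$.

By independence, $\rho^N_t(g)-\bar\rho^N_t(g)\to0$ in probability for every bounded continuous $g$. The flows $\bar\rho^N$ are deterministic, relatively compact, and unaffected by the deviation. Any subsequence along which they converge is stable.
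\end{proof}

For part (b), we need a continuous statistic whose average registers a single deviation.

\begin{lemma}\label{arith}
If $\lambda_0,\lambda_1\in\cP(\R^d)$ are mutually singular, there is a continuous $\varphi:\R^d\to[-1,1]$ with $\varphi\in\Q$ $\lambda_0$-a.e.\ and $\varphi\in\Q+\sqrt2$ $\lambda_1$-a.e.
\end{lemma}

\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm1}}

(a) By Lemma~\ref{couple} and Proposition~\ref{stable}, every limit is a point mass at an equilibrium flow. Conversely, let all agents use a Markov policy that disintegrates an equilibrium flow $\rho$. Then $\bar\rho^N=\rho$ in the proof of Lemma~\ref{couple}, so the sequence is stable with limit $\rho$, and Proposition~\ref{stable} applies. No continuity of this policy is needed.

(b) Let $s>0$ be the mass of the singular part of $\nu$, and let $K$ be a Lebesgue-null Borel set with $\nu(K)=s$. Put
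\[
\psi(y)=\Phi(y_1),\qquad \Delta=\int\big[\Phi(w_1+1)-\Phi(w_1)\big]\nu(dw)>0,\qquad b=\beta^3(1-\beta)s^2\Delta/6,
\]
where the subscript denotes the first coordinate. By Fubini's theorem, $\int\nu(K+z)\,dz=0$, so $\nu(K+z)=0$ for almost every $z$; this is the observation of Wiener and Young \cite{WY}. The set $\mathbb F=\Q+\sqrt2\,\Q$ is countable. Hence we can choose $L,\kappa\in\R^d$ with $L_1\ge1$ and $|\kappa|\le b$ such that
\begin{equation}\label{null}
\nu(K+jL+r\kappa)=0\qquad\text{for all }(j,r)\in(\Z\times\mathbb F)\setminus\{(0,0)\}.
\end{equation}
Let $\lambda_0$ be a mixture, with positive weights, of the translates of $\nu$ by $q\kappa$, $q\in\Q$. Let $\lambda_1$ be such a mixture of the translates of $\nu(\,\cdot\,|K)$ by $L+q\kappa$. The set $K+L+\Q\kappa$ carries $\lambda_1$ and is $\lambda_0$-null by \eqref{null}. Take $\varphi$ from Lemma~\ref{arith}, and define
\[
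f(x,a,y)=aL+\varphi(y)\kappa,\qquad c(x,a,\mu)=b(1-a)+\mu(\psi),\qquad\mu_0=\nu.
\]
Against any fixed flow, the only optimal action is $1$. This determines a unique equilibrium flow.

Consider the policy that plays $1$ exactly on the set $B=K+(\mathbb F\setminus\Q)\kappa$. Almost surely, $e_0(\varphi)\in\Q$ and no initial state lies in $B$. If $e_t(\varphi)\in\Q$ and $a_j(t)=0$, then almost surely $\varphi(x_j(t+1))\in\Q$, and $x_j(t+1)\notin B$ by \eqref{null}. So if all agents use this policy, they play $0$ forever.

Let Agent~1 deviate, and let $\tau$ be the first time it plays $1$. Using the same noise, the states agree with those of the undisturbed play through time $\tau$. Condition on $\tau=t$ and on the play so far. With probability at least $s$, we have $\varphi(x_1(t+1))\in\Q+\sqrt2$. The other agents contribute rational values, so in this case $e_{t+1}(\varphi)\in\mathbb F\setminus\Q$. Each Agent $j\ne1$ still plays $0$ at time $t+1$, and then lands in $B$ whenever $w_j(t+1)\in K$. It therefore plays $1$ at time $t+2$ with probability at least $s^2$.

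Since $\psi$ is $1$-Lipschitz, the conditional mean of $\psi$ at an agent's next state is within $b$ of $\nu(\psi)$ after action $0$, and is at least $\nu(\psi)+\Delta-b$ after action $1$. The deviation saves at most $b$ per period in action costs. Its conditional cost thus exceeds that of the undisturbed play by at least
\[
\beta^t\Big(\beta^3\,\frac{N-1}{N}\,s^2\Delta-\frac{3b}{1-\beta}\Big)\ge0.
\]
On $\{\tau=\infty\}$ the costs agree. Hence the profile is a Markov-Nash equilibrium.

Finally, suppose that, after a rotation, $|w_1|\le R$ on the support of $\nu$. Choose $L_1>2R+2b+1$. Then $\varphi$ can be a smooth function of $y_1$ that equals $0$ for $y_1\le R+b$ and $\sqrt2-1$ for $y_1\ge R+b+1$. \qed

\section{Convergence for Vanishing Gaussian Noise}\label{sec4}

The equilibria just constructed read the state with unlimited precision. We now determine how much Gaussian noise restores convergence. Here $\nu=\delta_0$, so equilibrium flows are those of the noiseless game.

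\begin{theorem}\label{thm2}
Let $\nu_N=\mathcal N(0,\sigma_N^2I)$, where $\sigma_N>0$ and $\sigma_N\to0$.
\begin{itemize}
\item[(a)] Every deterministic Markov-Nash limit of every model is a point mass at an equilibrium flow if and only if $\liminf N\sigma_N^2>0$.
\item[(b)] Every Markov-Nash limit of every model is concentrated on equilibrium flows if and only if $\log(1/\sigma_N)=o(\log N)$. In that case, all limits are deterministic.
\end{itemize}
Both conditions remain necessary for models with finitely many actions and smooth drift.
\end{theorem}

\subsection*{Proof of Theorem~\ref{thm2}}

Write $\sigma=\sigma_N$ and $w_j(t)=\sigma\zeta_j(t)$.

\smallskip\noindent\emph{Sufficiency.} For (b), apply Lemma~\ref{couple} and Proposition~\ref{stable}. For (a), suppose that $\rho^N\to\rho$ in probability. By Proposition~\ref{stable}, it suffices to prove stability.

Let $P$ and $\tilde P$ be the laws of the play up to a fixed time $T$, without and with a deviation by Agent $i$. Let $R$ and $\tilde R$ be the corresponding laws when the term $\frac1Nf(x_j,a_j,x_i)$ is deleted from the drift of every Agent $j\ne i$. The agents other than $i$ have the same joint law under $R$ and $\tilde R$. By the chain rule, the relative entropies $H(R|P)$ and $H(\tilde P|\tilde R)$ are at most $T\|f\|^2/(2N\sigma^2)$, which is bounded. Recall that $Q(A)\log(1/Q'(A))\le H(Q|Q')+\log2$. So, for events $A_N$ that involve only the agents other than $i$,
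\[
P(A_N)\to0\ \Longrightarrow\ R(A_N)=\tilde R(A_N)\to0\ \Longrightarrow\ \tilde P(A_N)\to0.
\]
Taking $A_N=\{|\frac1N\sum_{j\ne i}g(x_j(t),a_j(t))-\rho_t(g)|>\eta\}$, with $g$ bounded and continuous, proves stability.

\smallskip
In the two constructions below we take $d=1$ and $\mu_0=\delta_0$. Further coordinates can be given zero drift, and then serve only as private randomization. Estimates are for fixed times and hold along any sequence of policies of Agent~1. Discounting controls the tail of the cost.

\smallskip\noindent\emph{Necessity in (a).} Pass to a subsequence with $N\sigma^2\to0$, and choose $\eta_N$ with
\[
N^{-1/2}=o(\eta_N),\qquad \eta_N=o\big(\min\{1,1/(N\sigma)\}\big).
\]
In particular, $\sigma=o(\eta_N)$. A single agent may be unable to see a deviation, so the agents will pool their evidence by voting.

Let $\sA=\{0,\dots,15\}$. The four binary digits of $a$ are denoted by $a^0$ (defect), $a^1$ (vote), $a^2$ (punish), and $\ell(a)$ (channel). Choose smooth $\varphi_0,\varphi_1,\varphi_2:\R\to[0,1]$ with compact support such that $\varphi_k=a^k$ on $I_a=[a-\frac18,a+\frac38]$. Put
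\[
f(x,a,y)=a+\tfrac14\varphi_{\ell(a)}(y),\qquad c(x,a,\mu)=b(1-a^0)+\mu(\varphi_2),\qquad b=\beta^5(1-\beta)/2.
\]
In every equilibrium flow, all agents always defect.

Our policy never defects and chooses the channel by a fair coin. At time $t\ge1$, in a state $x\in I_a$, it computes $z=4(x-a)$. It votes if $\ell(a)=0$ and $z>0$, and it punishes if $\ell(a)=1$ and $z>\frac14+\eta_N$. In all other cases it does neither.

Write $s_t^k=e_t(\varphi_k)$. With probability tending to one, $|\sigma\zeta_j(t)|\le\frac18$ for all agents up to any fixed time. On this event, $x_j(t+1)\in I_{a_j(t)}$, and $s^k_{t+1}$ is the fraction of agents with $a_j^k(t)=1$. Moreover, an agent that chose channel $\ell$ at time $t-1$ reads $z=s_{t-1}^\ell+4\sigma\zeta_j(t-1)$ at time $t$. By conditional independence, for $t\ge1$,
\begin{equation}\label{votes}
s^1_{t+1}=\tfrac12\Phi\Big(\frac{s^0_{t-1}}{4\sigma}\Big)+O_P(N^{-1/2}),\qquad
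s^2_{t+1}=\tfrac12\Phi\Big(\frac{s^1_{t-1}-\frac14-\eta_N}{4\sigma}\Big)+O_P(N^{-1/2}).
\end{equation}

Suppose that all agents conform. Then $s^0_t=0$ with probability tending to one, so $s^1_t\le\frac14+O_P(N^{-1/2})$ and $s_t^2=o_P(1)$. Each agent's cost tends to $b/(1-\beta)$. With probability tending to one, each agent's votes are fixed functions of its own coins and of the signs of its own noise. By the law of large numbers, $\rho^N$ converges to a deterministic flow, in which nobody defects.

Now let $\tau$ be the first defection of Agent~1. On $\{\tau=t\}$, outside an event of vanishing probability, $s^0_{t+1}=1/N$. Then \eqref{votes} gives $s^1_{t+3}\ge\frac14+2\eta_N$, and hence $s^2_{t+5}\ge\frac12-o(1)$. The cost of Agent~1 is therefore at least
\[
\frac b{1-\beta}+\sum_{t\ge0}P(\tau=t)\,\beta^t\Big(\frac{\beta^5}2-\frac b{1-\beta}\Big)-o(1)=\frac b{1-\beta}-o(1).
\]
So the profiles are $o(1)$-Markov-Nash equilibria, and their limit is not an equilibrium flow.

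\smallskip\noindent\emph{Necessity in (b).} Pass to a subsequence along which $\sigma\le N^{-\alpha}$ for some $\alpha>0$, and $\sigma\sqrt N\to\lambda\in[0,\infty]$. The case $\lambda=0$ has just been treated, so let $\lambda>0$. Take $\sA=\{-1,1\}$ and a smooth odd $\varphi:\R\to[-1,1]$ with $\varphi=1$ on $[\frac12,\infty)$. Put
\[
f(x,a,y)=a+\tfrac14\varphi(y),\qquad c(x,a,\mu)=1-\varphi(x)\mu(\varphi).
\]
In the noiseless game, $\varphi(x(t+1))=a(t)$. If $\mu_{t+1}(\varphi)\ne0$, its sign is the only optimal action at time $t$. Hence every equilibrium flow satisfies $\mu_{t+1}(\varphi)\in\{-1,0,1\}$ for all $t$.

Put $m_t=e_t(\varphi)/4$ and $z(x)=x-\operatorname{sgn}x$. With probability tending to one, $|\sigma\zeta_j(t)|\le\frac14$ for all agents up to any fixed time. On this event, $4m_{t+1}$ is the average action at time $t$, and $z(x_j(t+1))=m_t+\sigma\zeta_j(t)$.

If $\lambda<\infty$, let $k=0$. If $\lambda=\infty$, fix $k\ge1$ with $(k+1)\alpha>\frac12$, and put $g=(\sigma\sqrt N)^{1/k}$, so that $g\to\infty$ and $g\sigma\to0$. Let $T=2k+2$. For large $N$, define a policy as follows. At times $2,4,\dots,2k$, it draws an action with mean $2\sqrt{2\pi}\,g\sigma\operatorname{sgn}z(x)$. At time $T$, it plays $\operatorname{sgn}z(x)$. At all other times, it tosses a fair coin.

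We have $m_0=0$, and $\sqrt Nm_1$ is asymptotically normal. Also, $E\operatorname{sgn}(m+\sigma\zeta)=2\Phi(m/\sigma)-1$, which is asymptotic to $\sqrt{2/\pi}\,m/\sigma$ as $m/\sigma\to0$. Induction on $j=1,\dots,k$ gives
\[
m_{2j+1}=g\,m_{2j-1}(1+o_P(1))+O_P(N^{-1/2})=\sigma g^{j-k}\big(\sqrt Nm_1+o_P(1)\big).
\]
After a round of fair coins, $m_t=O_P(N^{-1/2})$. In both cases for $\lambda$, it follows that
\begin{equation}\label{amplify}
m_t=o_P(\sigma)\quad(t\le T-2),\qquad m_{T-1}/\sigma=Y_N+o_P(1),
\end{equation}
where $Y_N$ is a deterministic multiple of $\sum_{j\ge2}a_j(0)$. The variable $Y_N$ is symmetric and converges in law to a nondegenerate Gaussian variable. Consequently, $4m_{T+1}=M_N+o_P(1)$ with $M_N=2\Phi(Y_N)-1$, while $m_t=o_P(1)$ for $t\ne T+1$. The cost of Agent~1 equals
\[
(1-\beta)^{-1}-\beta^{T+1}E[a_1(T)M_N]+o(1).
\]

By \eqref{amplify} and successive maximal couplings, the joint law of $Y_N$ and the path of Agent~1 up to time $T$ changes by $o(1)$ in total variation if we replace its dynamics by
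\[
x_1(t+1)=a_1(t)+\sigma\zeta_1(t)\quad(t\le T-2),\qquad x_1(T)=a_1(T-1)+\sigma\big(Y_N+\zeta_1(T-1)\big).
\]
Under these dynamics, $a_1(T-1)$ is independent of $(Y_N,\zeta_1(T-1))$. Since $Y_N$ is symmetric, the conditional mean of $M_N$ given $Y_N+\zeta_1(T-1)=y$ has the sign of $y$. The prescribed action therefore maximizes $E[a_1(T)M_N]$ up to $o(1)$, and the profiles are $o(1)$-Markov-Nash equilibria. Under any limit point of $\cL(\rho^N)$, the variable $\mu_{T+1}(\varphi)$ has an atomless law. Thus the equilibrium flows have probability zero. \qed

\section{Limits for Finitely Supported Noise}\label{sec5}

The drifts above were designed to transmit information. We now show that, when the noise takes finitely many values, almost every drift does so, and we identify the resulting limits. Throughout this section we impose the following.

\smallskip
\noindent\textbf{Assumption F.} $\sA$ is finite and $\nu_N=\nu$. The supports $\sH_0$ of $\mu_0$ and $\sW$ of $\nu$ are finite, and each has at least two points.

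\subsection{Revealing drifts}

The \emph{history} of Agent~$i$ is $h_i(t)=(x_i(0),a_i(0),w_i(0),\dots,a_i(t-1),w_i(t-1))$. It lies in the finite set $\sH_t=\sH_0\times(\sA\times\sW)^t$. Let $\Xi$ be the compact set of sequences $\xi=(\xi_t)_{t\ge0}$ in which $\xi_t\in\cP(\sH_t)$ is the marginal of $\xi_{t+1}$. We write $\xi_{t+1}(h,a)=\sum_w\xi_{t+1}(h,a,w)$. For $\xi\in\Xi$, define $X_0(h,\xi)=h$ and
\begin{gather*}
m_t^\xi=\sum_{h}\xi_t(h)\delta_{X_t(h,\xi)},\qquad X_{t+1}((h,a,w),\xi)=F\big(X_t(h,\xi),a,m_t^\xi\big)+w,\\
c_t(h,a,\xi)=c\big(X_t(h,\xi),a,m_t^\xi\big),\qquad \rho_t(\xi)=\sum_{h,a}\xi_{t+1}(h,a)\delta_{(X_t(h,\xi),a)}.
\end{gather*}
These maps are continuous in $\xi$. Each coordinate of $\xi$ determines the earlier ones, so $X_t$ is a function of $(h,\xi_{t-1})$ and $c_t$ is a function of $(h,a,\xi_t)$. If $\xi_t^N$ is the empirical distribution of the $N$ histories at time $t$, then $x_i(t)=X_t(h_i(t),\xi^N)$ and $\rho^N=\rho(\xi^N)$.

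For given $N$, a \emph{view} at time $t\ge1$ is a pair $(h,\xi_{t-1})\in\sH_t\times\cP(\sH_{t-1})$ such that $\xi_{t-1}$ takes values in $\frac1N\Z$ and charges the initial segment of $h$. A view at time $0$ is an element of $\sH_0$. The \emph{position} of a view is the corresponding value of $X_t$. Agent~$i$ has the view $(h_i(t),\xi^N_{t-1})$, whose position is $x_i(t)$.

\begin{definition}
The drift $f$ is \emph{revealing} if, for every $N$, distinct views have distinct positions.
\end{definition}

If $f$ is revealing, every policy that depends on the agent's view is realized by a Markov policy. Only finitely many states occur at each time, so this Markov policy can even be taken smooth in $x$.

\begin{theorem}\label{thm3}
There is a Gaussian random smooth drift $G$, depending only on $d$ and $\sA$, with the following property. Under Assumption~F, for every bounded continuous drift $f_0$ and every $\eta>0$, the drift $f_0+\eta G$ is almost surely revealing.
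\end{theorem}

\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

Thus almost every smooth drift is revealing, in the sense of prevalence \cite{HSY}.

\subsection{Sustainable plans}

A \emph{rule} at time $t$ is an element $\gamma$ of $\Gamma_t=\cP(\sA)^{\sH_t}$. It extends $\xi_t$ to the measure $(\xi_t\circ\gamma)(h,a,w)=\xi_t(h)\gamma(a|h)\nu(w)$. A \emph{plan} is a random element $\xi$ of $\Xi$ such that $\xi_0=\mu_0$, $\xi_1$ is deterministic, and almost surely each $\xi_{t+1}$ has the form $\xi_t\circ\gamma$.

The total cost borne from time $t$ on by the agents who take action $a$ after history $h\in\sH_t$ is
\[
K_t(h,a,\xi)=\sum_{s\ge t}\beta^{s-t}\sum_{(h',a')}\xi_{s+1}(h',a')\,c_s(h',a',\xi),
\]
where the inner sum is over the $(h',a')\in\sH_s\times\sA$ that begin with $(h,a)$. This function is continuous on $\Xi$. For a plan, the expected cost per agent is
\[
C_t(h,a)=\frac{E[K_t(h,a,\xi)\,|\,\xi_{t+1}]}{\xi_{t+1}(h,a)}\qquad\text{on }\{\xi_{t+1}(h,a)>0\}.
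\]

Next we define the cost that the population can impose on a detected deviator. For a function $u$ on $\sH_{t+1}\times\cP(\sH_{t+2})$, put
\[
(T_tu)(h,a,\xi_{t+2})=c_t(h,a,\xi)+\beta\sum_w\nu(w)\,u\big((h,a,w),\xi_{t+2}\big).
\]
Let $(U_t)_{t\ge0}$ be the uniformly bounded solution of the Shapley equation \cite{Sha}
\begin{equation}\label{shapley}
U_t(h,\xi_{t+1})=\min_{\alpha\in\cP(\sA)}\ \max_{\gamma\in\Gamma_{t+1}}\ \sum_a\alpha(a)\,(T_tU_{t+1})(h,a,\xi_{t+1}\circ\gamma).
\end{equation}
The right side defines a $\beta$-contraction that preserves continuity. So the solution exists, is unique, and is continuous. In \eqref{shapley}, the deviator's action at time $t$ and the population's rule at time $t+1$ are simultaneous moves. This reflects the delay with which views report on the population.

\begin{definition}
A plan is \emph{sustainable} if, almost surely, for all $t$, $h\in\sH_t$, and $a,a'\in\sA$ with $\xi_{t+1}(h,a)>0$,
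\begin{align}
C_t(h,a)&=C_t(h,a')\qquad\text{whenever }\xi_{t+1}(h,a')>0,\label{S1}\\
C_t(h,a)&\le E\big[(T_tU_{t+1})(h,a',\xi_{t+2})\,\big|\,\xi_{t+1}\big].\label{S2}
\end{align}
\end{definition}

\begin{theorem}\label{thm4}
Suppose that Assumption~F holds and that $f$ is revealing. Then the symmetric Markov-Nash limits are exactly the laws of $\rho(\xi)$, where $\xi$ is a sustainable plan. Each of them is attained along the full sequence $N\to\infty$.
\end{theorem}

We first replace $\xi^N$ by a forecast that every agent can compute. Suppose that Agents $2,\dots,N$ draw their actions from $\gamma_t^N(\,\cdot\,|h_j(t))$, where $\gamma^N_t\in\Gamma_t$ is a function of $\xi^N_{t-1}$, and $\gamma_0^N$ is constant. A common Markov policy has this form. Define
\[
\hxi_0=\mu_0,\qquad\hxi_{t+1}=\hxi_t\circ\gamma_t^N.
\]
Then $\hxi$ is a plan, and $\hxi_{t+1}$ is a function of any agent's view at time $t$.

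\begin{lemma}\label{lln}
For each $t$, $E\|\xi^N_t-\hxi_t\|_1\to0$, uniformly over the rules and over the behavior of Agent~1. With the same uniformity,
\[
E\sum_t\beta^t\big|c(x_1(t),a_1(t),e_t)-c_t(h_1(t),a_1(t),\hxi)\big|\to0.
\]
\end{lemma}

\begin{proof}
The case $t=0$ is the law of large numbers. Given all histories at time $t$, the pairs $(a_j(t),w_j(t))$, $j\ge2$, are independent. Hence
\[
E\|\xi^N_{t+1}-\xi^N_t\circ\gamma_t^N\|_1\le|\sH_{t+1}|/\sqrt N+2/N.
\]
The map $\xi_t\mapsto\xi_t\circ\gamma$ preserves $\ell^1$ distances, so the first claim follows by induction. The second follows from the uniform continuity of each $c_t$.
\end{proof}

\begin{proposition}\label{nec}
Let $f$ be revealing. If $\xi^N\to\xi$ in law along a sequence of symmetric $\varepsilon_N$-Markov-Nash equilibria with $\varepsilon_N\to0$, then $\xi$ is a sustainable plan.
\end{proposition}

\begin{proof}
By Lemma~\ref{lln}, $(\xi^N,\hxi)\to(\xi,\xi)$ in law, so $\xi$ is a plan. Fix $t,h,a,a'$ and a continuous function $\phi$ on $\cP(\sH_{t+1})$. Let $I_a$ be the indicator of $\{h_1(t)=h,\ a_1(t)=a\}$. In equilibrium the agents are exchangeable. So, for every bounded function $Y$ of $\xi^N$,
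\begin{equation}\label{exch}
E[YI_a]=E[Y\xi^N_{t+1}(h,a)],\qquad
E\Big[YI_a\sum_{s\ge t}\beta^{s-t}c(x_1(s),a_1(s),e_s)\Big]=E[YK_t(h,a,\xi^N)].
\end{equation}

\emph{Proof of \eqref{S1}.} Let $a\ne a'$ and $|\phi|\le1$. At time $t$ and history $h$, let Agent~1 multiply its probabilities of $a'$ and $a$ by
\[
1+\phi(\hxi_{t+1})\hxi_{t+1}(h,a)\qquad\text{and}\qquad1-\phi(\hxi_{t+1})\hxi_{t+1}(h,a'),
\]
respectively, and change nothing else. Since $\hxi_{t+1}(h,\cdot)=\hxi_t(h)\gamma^N_t(\,\cdot\,|h)$, the result is a probability vector. It depends only on the view, so this is a Markov deviation. The new law of the play has density
\[
1+\phi(\hxi_{t+1})\big(\hxi_{t+1}(h,a)I_{a'}-\hxi_{t+1}(h,a')I_a\big)
\]
with respect to the old one, and the expected costs before time $t$ are unchanged. By \eqref{exch},
\[
\beta^tE\Big[\phi(\hxi_{t+1})\big(\hxi_{t+1}(h,a)K_t(h,a',\xi^N)-\hxi_{t+1}(h,a')K_t(h,a,\xi^N)\big)\Big]\ge-\varepsilon_N.
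\]
Letting $N\to\infty$ and using both $\phi$ and $-\phi$ gives \eqref{S1}.

\emph{Proof of \eqref{S2}.} Let $0\le\phi\le1$. Agent~1 follows the equilibrium policy, with one exception. If it has history $h$ and draws $a$ at time $t$, then with probability $\phi(\hxi_{t+1})$ it plays $a'$ instead. Call this event $B$. On $B$, at each time $s>t$, it uses a minimizer in \eqref{shapley} at $(h_1(s),\hxi_{s+1})$.

This strategy remembers $B$. However, a view determines all earlier views and actions of the agent. By Kuhn's theorem \cite{Kuh}, under this perfect recall condition every privately randomized strategy induces the same law of play as some policy that depends only on the current view. So the strategy is equivalent to a Markov deviation.

For $s>t$, condition on $B$ and on all histories at time $s$. These determine $\hxi_{s+2}=\hxi_{s+1}\circ\gamma^N_{s+1}$. By \eqref{shapley}, the conditional mean of
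\[
c_s(h_1(s),a_1(s),\hxi)+\beta U_{s+1}(h_1(s+1),\hxi_{s+2})
\]
is at most $U_s(h_1(s),\hxi_{s+1})$. Sum these inequalities with weights $\beta^{s-t}$ and use Lemma~\ref{lln}. The expected cost incurred on $B$ from time $t$ on, discounted to time $t$, is then at most
\[
E\big[1_B\,(T_tU_{t+1})(h,a',\hxi_{t+2})\big]+o(1).
\]
Since $\hxi_{t+2}$ is a function of $\xi^N_t$, the pair $(1_B,\hxi_{t+2})$ is determined before the deviation takes effect. We can therefore evaluate this expectation by \eqref{exch}. Off $B$ nothing changes, so the equilibrium inequality gives
\[
E\big[\phi(\hxi_{t+1})K_t(h,a,\xi^N)\big]\le E\big[\phi(\hxi_{t+1})\,\xi^N_{t+1}(h,a)\,(T_tU_{t+1})(h,a',\hxi_{t+2})\big]+o(1).
\]
Letting $N\to\infty$ proves \eqref{S2}, since $\phi$ is arbitrary.
\end{proof}

\begin{proposition}\label{suf}
Let $f$ be revealing and let $\xi$ be a sustainable plan. Fix $n\ge1$ and continuous functions $g_1,\dots,g_m$ on $\cP(\sH_n)$. There are symmetric $o(1)$-Markov-Nash equilibria under which $Eg_j(\xi_n^N)\to Eg_j(\xi_n)$ for every $j$.
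\end{proposition}

\begin{proof}
\emph{Step 1: a Bellman system.} The plan is a Markov chain, since each coordinate determines the earlier ones. Let $P(d\xi_{t+2}|\xi_{t+1})$ denote its transition kernels. If $\xi_t(h)>0$, let $V_t(h,\xi_{t+1})$ be a Borel version of the common value of $C_t(h,a)$ in \eqref{S1}. If $\xi_t(h)=0$, let $V_t(h,\xi_{t+1})=U_t(h,\xi_{t+1})$. We may take $0\le V_t\le\|c\|/(1-\beta)$. Almost surely, for all $h$ with $\xi_t(h)>0$ and all $a$,
\begin{equation}\label{bellman}
V_t(h,\xi_{t+1})\le\int(T_tV_{t+1})(h,a,\xi_{t+2})\,P(d\xi_{t+2}|\xi_{t+1}),\quad\text{with equality if }\xi_{t+1}(h,a)>0.
\end{equation}
Indeed, if $\xi_{t+1}(h,a)=0$, this is \eqref{S2}. Otherwise, it follows by taking conditional expectations in
\[
K_t(h,a,\xi)=\xi_{t+1}(h,a)c_t(h,a,\xi)+\beta\sum_{w,a'}K_{t+1}((h,a,w),a',\xi).
\]

\emph{Step 2: finite lotteries.} Call a state $\xi_{t+1}$ of the chain \emph{good} if the chain started there almost surely satisfies \eqref{bellman} and moves by rules, at the present time and at all later times. The state $\xi_1$ is good, and from a good state the chain moves almost surely to a good one.

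The mean of a bounded random vector in a finite-dimensional space is a finite convex combination of its values on any given set of probability one. Starting from $\xi_1$, we can therefore replace $P(\,\cdot\,|\xi_{t+1})$, at each state reached, by a finitely supported law on good states of the form $\xi_{t+1}\circ\gamma$. We choose it to preserve the means of $V_{t+1}(h',\cdot)$ for all $h'\in\sH_{t+1}$. If $t+2\le n$, we also preserve the means of $E[g_j(\xi_n)|\xi_{t+2}=\cdot\,]$, computed from the original kernels. The result is a finitely branching tree. It has the same values of $Eg_j(\xi_n)$, and \eqref{bellman} holds at each of its nodes.

Similarly, the minimax theorem applied to \eqref{shapley} gives, for every $(h,\xi_{t+1})$, a finitely supported law $\Lambda(\,\cdot\,|h,\xi_{t+1})$ on $\Gamma_{t+1}$ such that
\begin{equation}\label{punish}
U_t(h,\xi_{t+1})\le\int(T_tU_{t+1})(h,a,\xi_{t+1}\circ\gamma)\,\Lambda(d\gamma|h,\xi_{t+1})\qquad\text{for all }a.
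\end{equation}

\emph{Step 3: common randomness.} Fix one point of $\sH_0$ and one point of $\sW$. Let $n_t$ be the number of agents whose history at time $t$ ends with the fixed point (of $\sH_0$ if $t=0$, and of $\sW$ otherwise). Put $k=\lfloor N^{1/4}\rfloor$ and $\vartheta_t=(n_t\bmod k)/k$. This is a function of $\xi_t^N$, so every view at time $t+1$ determines it.

The last entries of $h_2(t),\dots,h_N(t)$ are independent of $(h_1(t),\xi^N_{t-1},a_1(t),w_1(t))$, whatever Markov policy Agent~1 uses. Given these four variables, $n_t$ is a constant plus a binomial variable with parameters $N-1$ and $q$, where $0<q<1$ by Assumption~F. The nontrivial Fourier coefficients of this binomial law on $\Z/k\Z$ have modulus at most $\exp(-c_qN/k^2)$, for some $c_q>0$. So the conditional distribution function of $\vartheta_t$ converges to the uniform one, uniformly in the conditioning.

\emph{Step 4: the policy.} Choose $\gamma_0^N$ with $\mu_0\circ\gamma^N_0=\xi_1$. Select $\gamma^N_{t+1}$ from $\xi_t^N$ as follows.
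\begin{itemize}
\item If $\xi_t^N$ charges no history with $\hxi_t(h)=0$, draw a successor of the node $\hxi_{t+1}$ from the law in Step~2, and take a rule that produces it.
\item If $\xi_t^N$ charges exactly one such history $h$, draw the rule from $\Lambda(\,\cdot\,|h,\hxi_{t+1})$.
\item Otherwise, take a fixed rule.
\end{itemize}
In the first case, the same case occurred at all earlier times, so $\hxi_{t+1}$ is indeed a node of the tree. Each draw is made by partitioning $[0,1)$ into intervals and locating $\vartheta_t$. At each time, only finitely many lotteries can arise, and they do not depend on $N$. By Step~3, they are implemented with a uniform error $o(1)$. The distribution $\gamma_t^N(\,\cdot\,|h_i(t))$ is a function of the view of Agent~$i$. Since $f$ is revealing, we have defined a Markov policy.

\emph{Step 5: verification.} Let Agent~1 use any Markov policy, and put $Y_t=V_t(h_1(t),\hxi_{t+1})$. The histories of conforming agents always have positive mass under $\hxi$. If $\hxi_t(h_1(t))>0$, the first case of Step~4 occurs, and \eqref{bellman} applies. If $\hxi_t(h_1(t))=0$, the second case occurs with $h=h_1(t)$. Then $V=U$ at this history and at its extensions, and \eqref{punish} applies. In both cases, Step~3 gives
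\[
EY_t\le E\big[c_t(h_1(t),a_1(t),\hxi)+\beta Y_{t+1}\big]+o(1),
\]
uniformly over the policy of Agent~1. Equality holds up to $o(1)$ if Agent~1 conforms. Sum with weights $\beta^t$ and apply Lemma~\ref{lln}. Every deviation costs at least $\sum_h\mu_0(h)V_0(h,\xi_1)-o(1)$, and the cost of conforming tends to this sum. Thus the profiles are $o(1)$-Markov-Nash equilibria.

When all agents conform, $\hxi$ converges in law to the chain on the tree, by Step~3. Lemma~\ref{lln} then gives $Eg_j(\xi_n^N)\to Eg_j(\xi_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm4}]
Recall that $\Xi$ is compact, that $\rho(\cdot)$ is continuous, and that $\rho^N=\rho(\xi^N)$. By Proposition~\ref{nec}, every symmetric limit has the stated form. Conversely, let $\xi$ be sustainable. Take a dense sequence in $C(\Xi)$ of functions that each depend on finitely many coordinates, and apply Proposition~\ref{suf} to its first $m$ members. Letting $m$ grow slowly enough with $N$ yields symmetric $o(1)$-Markov-Nash equilibria with $\xi^N\to\xi$ in law.
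\end{proof}

\section{Example}\label{sec6}

Let $d=1$ and $\sA=\{0,1\}$, and let $\mu_0$ be uniform on $\{0,1\}$. Think of the state as an emission level. Action $0$ lowers it at a private cost $b>0$, and everybody suffers from the average damage:
\[
c(x,a,\mu)=b(1-a)+\mu(\Phi),\qquad\sup_{x,a,y}|f(x,a,y)-a|\le\eta.
\]
For any noise law, the unique equilibrium flow uses only action $1$.

Suppose that Assumption~F holds, and put $\Delta=\int[\Phi(w+1)-\Phi(w)]\nu(dw)$. If a fraction $r$ of the population plays $1$ at time $s$, then $m^\xi_{s+1}(\Phi)$ is within $\eta$ of $\nu(\Phi)+r\Delta$. Consider the plan in which everybody always plays $0$. Condition \eqref{S1} is trivial. With $D=m_t^\xi(\Phi)+\beta m_{t+1}^\xi(\Phi)+\beta^2m^\xi_{t+2}(\Phi)$, we have
\[
C_t(h,0)\le D+\frac{b+\beta^3(\nu(\Phi)+\eta)}{1-\beta},\qquad
(T_tU_{t+1})(h,a',\xi_{t+2})\ge D+\frac{\beta^3(\nu(\Phi)+\Delta-\eta)}{1-\beta}.
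\]
The second bound comes from letting the population play $1$ from time $t+2$ on in \eqref{shapley}. Hence the plan is sustainable whenever $b\le\beta^3(\Delta-2\eta)$.

For standard Gaussian noise, $\Delta=\Phi(1/\sqrt2)-\frac12>\frac14$. Let $\nu^{(n)}$ be any sequence of finitely supported laws that converges weakly to the standard Gaussian law, and take $b=\beta^3/8$ and $\eta=1/16$. By Theorem~\ref{thm3}, one smooth drift as above is revealing for all large $n$ simultaneously. With Gaussian noise, the only Markov-Nash limit of this model has everybody playing $1$, by Theorem~\ref{thm1}. With noise $\nu^{(n)}$, for every large $n$, it has a limit in which everybody plays $0$, by Theorem~\ref{thm4}.

\section{Conclusion}\label{sec7}

In the additive noise model with bounded continuous data, restricting agents to Markov policies guarantees convergence to mean-field equilibria exactly when the noise has a density. We have also found the sharp thresholds for vanishing Gaussian noise and, under Assumption~F, all symmetric limits for almost every smooth drift.

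Three questions remain open. Theorem~\ref{thm4} does not describe the limits of asymmetric equilibria, or those of exact equilibria. For a general singular noise law, our counterexample has a drift that is only continuous, and we do not know which laws guarantee convergence for all smooth drifts. Finally, we have not identified the full set of limits when $\sigma_N$ is a negative power of $N$.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{arith}}\label{appA}

In each coordinate direction, remove a countable dense family of parallel hyperplanes that are null for both measures. What remains is totally disconnected, and it splits into disjoint Borel carriers of $\lambda_0$ and $\lambda_1$. By inner regularity, there are disjoint, compact, totally disconnected sets $C_1,C_2,\dots$ such that those with even index together carry $\lambda_0$, and those with odd index together carry $\lambda_1$. Put $D_n=\Q$ for even $n$, and $D_n=\Q+\sqrt2$ for odd $n$.

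Suppose that continuous functions $g_1,\dots,g_{n-1}$ have been chosen, and let $S$ be their sum. The set $C_n$ has finite partitions into relatively clopen sets of arbitrarily small diameter, and $D_n$ is dense. So there is a locally constant $u:C_n\to D_n$ with $|u-S|\le2^{-n}$. By the Tietze extension theorem, there is a continuous $g_n$ with $\|g_n\|\le2^{-n}$ that equals $u-S$ on $C_n$ and vanishes on $C_1\cup\dots\cup C_{n-1}$. The function $\varphi=\sum_ng_n$ is continuous, is bounded by $1$, and maps each $C_n$ into $D_n$. \qed

\subsection{Proof of Theorem~\ref{thm3}}\label{appB}

For each $a\in\sA$, each coordinate vector of $\R^d$, and each ball in $\sX\times\sX$ with rational center and radius, take a smooth function that is positive exactly on that open ball. Multiply it by the coordinate vector and by the indicator of $a$. Enumerate the resulting drifts as $\psi_1,\psi_2,\dots$, scaled so that the $C^k$ norm of $\psi_k$ is at most $2^{-k}$. Let $G=\sum_k\zeta_k\psi_k$, with independent standard normal $\zeta_k$. Almost surely, $G$ is smooth.

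Each coordinate of $G(z)$, for $z\in\sX\times\sA\times\sX$, is a linear functional of $(\zeta_k)$ with a coefficient vector in $\ell^2$. For finitely many distinct points $z$, these vectors are linearly independent, because each point can be separated from the others by a rational ball.

We use the following consequence. Suppose that $G$ is evaluated successively at finitely many points, each chosen as a measurable function of the values already seen. By induction on the number of evaluations, the conditional law of $(\zeta_k)$ is Gaussian, and its covariance is the projection onto the orthogonal complement of the coefficient vectors used so far. Now take finitely many further points, determined by the values seen and distinct from each other and from the earlier points. The values of $G$ there have a nondegenerate conditional Gaussian law. The same holds for $f=f_0+\eta G$.

Fix $N$, and write $X(v)$ for the position of a view $v$. There are finitely many views at each time, and those at time $0$ have distinct positions. Suppose that, almost surely, all views at times up to $t$ have distinct positions. These positions are computed successively from the values of $f$ at the points $(X(v),a,X(v'))$, where $v,v'$ are views at a common time $s<t$. Condition on these values. The points $(X(v),a,X(v'))$ with $v,v'$ at time $t$ are distinct from each other and from the earlier points. So the new values of $f$, at these points, have a joint density.

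A view $((h,a,w),\xi_t)$ at time $t+1$ has the position
\[
w+\sum_{h':\,\xi_t(h')>0}\xi_t(h')\,f\big(X(h,\xi_{t-1}),a,X(h',\xi_{t-1})\big),
\]
where $\xi_{t-1}$ is omitted if $t=0$. This is a nonconstant affine function of the new values, so almost surely it differs from all earlier positions. Its linear part determines $h$, $a$, and $\xi_t$, and its constant term is $w$. Distinct views at time $t+1$ thus give distinct affine functions, which almost surely take distinct values. This completes the induction. Taking the intersection over all $t$ and $N$ proves the theorem. \qed

\end{document}
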